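# Optimal Coded Datasets for Federated Learning: Privacy Leakage and Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask how accurate a coded dataset can be at a given level of privacy. In the adaptive coded federated learning (ACFL) method of Li, Xiao and Skoglund, each device uploads its Gram matrices with additive Gaussian noise, and privacy is measured entry by entry through $\epsilon$-mutual-information differential privacy (MI-DP). We determine the asymptotically optimal distortion region, with exact constants, over all encoding protocols, including biased, nonlinear and interactive ones. The result holds when the dimension and the number of samples per dimension both grow. The region is governed by a scalar function $V(\epsilon)$, and it is attained by Gaussian noise whose variance is itself random. We then ask when this randomization is needed. A fixed variance is optimal for $\epsilon\le\epsilon_*\approx0.454$ nats, strictly suboptimal on an interval that begins at $\epsilon_*$, and optimal again for all sufficiently large $\epsilon$. The optimal distortion decays like $e^{-2\epsilon}$, whereas the published calibration of ACFL gives $1/\epsilon$.

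## I. Introduction

Federated learning (FL) trains a model on data that remain on edge devices. Some devices, called stragglers, fail to answer in a given iteration, and their gradients are lost. Coded federated learning (CFL) compensates for this loss [2], [3]. Before training, each device sends the server a randomized summary of its data, from which the server can later approximate gradients. This coded dataset must be accurate enough to be useful, yet reveal little about any entry of the raw data.

Two codes have been analyzed under MI-DP [4]. Stochastic CFL (SCFL) [5], following [6], sends a noisy random projection of the data. ACFL [1] sends noisy Gram matrices, and its authors report that it learns better at equal certified privacy levels. Each of these works proves an upper bound on the leakage of one code. Such bounds do not say which code is better, or how far either is from the best possible. This leads to our question:

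*Among all ways of building the global coded dataset under $\epsilon$-MI-DP, which one is the most accurate?*

The closest earlier results concern other privacy measures. Gaussian perturbation of a Gram matrix is nearly optimal for private principal component analysis [7]. Reconstruction and tracing attacks give lower bounds on the noise in released statistics, up to constant or logarithmic factors [8]–[10]. Privacy for individual attributes is studied in [11]. Sharp optimality statements for high-dimensional Gaussian noise are known within the class of additive noise mechanisms [12], [13]. To our knowledge, none of these results determines the optimal constant over all encoders under MI-DP.

Our contributions are the following.

1. We determine the leakage of the ACFL code to within $1/(d-1)$ nats, where $d$ is the number of features (Theorem 1).
2. We determine the optimal distortion region over all protocols, and give a one-shot unbiased code that attains it (Theorem 2).
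3. We show that the usual Gaussian mechanism loses its optimality at an explicit privacy level and later regains it (Theorem 3).

Several ingredients are borrowed. The attack in our converse is a correlation test, as in [10]. That a large sample has only nearly Gaussian projections is familiar from projection pursuit [14]. Randomizing the noise power is the classical strategy of a pulsed jammer [15]. Near-uniformity of the optimal output of a peak-limited channel is also exploited in [16].

Section II formulates the problem, and Section III describes the code. Section IV analyzes it and proves the converse. Section V compares it with ACFL and SCFL, and Section VI concludes.

## II. Problem Model

There are $N$ devices and one server. Device $i$ holds features $\mathbf X^{(i)}\in\mathcal A^{m_i\times d}$ and labels $\mathbf Y^{(i)}\in\mathcal A^{m_i\times q}$, with $d\ge2$. The label dimension $q$ is called $o$ in [1]. The alphabet is $\mathcal A=[-1,1]$, as in [1], or $\mathcal A=\{-1,1\}$ for binary data. Information is measured in nats, and $Z$ denotes an independent standard normal variable.

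An *encoding protocol* is a finite exchange of public messages. A message from a device may depend on its own dataset, its private randomness and all earlier messages. A message from the server may depend on its own randomness and all earlier messages. Secret keys shared among devices are outside the model. Let $M$ be the transcript.

**Definition 1 ($\epsilon$-MI-DP).** A protocol is $\epsilon$-MI-DP if, for every feature or label entry $T$ and every joint distribution of the data,
$$I(T;M\mid\text{all other entries})\le\epsilon .$$

Equivalently, once the other entries are fixed, the channel from $T$ to $M$ has capacity at most $\epsilon$.

From $M$, the server forms a global coded dataset $(\hat{\mathbf H}_X,\hat{\mathbf H}_Y)$. Its distortions are
$$D_X=\sup\frac1{d^2}\,\mathbb E\Big\|\hat{\mathbf H}_X-\sum_i\mathbf X^{(i)T}\mathbf X^{(i)}\Big\|_F^2,\qquad
D_Y=\sup\frac1{dq}\,\mathbb E\Big\|\hat{\mathbf H}_Y-\sum_i\mathbf X^{(i)T}\mathbf Y^{(i)}\Big\|_F^2,$$
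where the suprema range over all datasets.

These quantities control the server's least-squares gradient $\hat{\mathbf H}_X\mathbf W-\hat{\mathbf H}_Y$. At an independent, uniformly oriented $\mathbf W$ with $\|\mathbf W\|_F=C$, its mean squared error is at most $dC^2D_X+dqD_Y$. This is the term through which the privacy noise enters [1, Lemma 2].

In ACFL, each device uploads
$$\mathbf H_X=\mathbf X^T\mathbf X+\mathbf N_1,\qquad \mathbf H_Y=\mathbf X^T\mathbf Y+\mathbf N_2, \tag{1}$$
where the noise entries are independent centered Gaussians with variances $\sigma_1^2$ and $\sigma_2^2$, respectively. The level certified in [1, Theorem 1] is
$$\Big(d-\frac12\Big)\ln\Big(1+\frac1{\sigma_1^2}\Big)+\frac q2\ln\Big(1+\frac1{\sigma_2^2}\Big). \tag{2}$$

## III. The Proposed Method

The method has two stages. The first selects a distribution for the noise variance, without using the data. The second encodes the data.

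### A. The first stage: choosing the law of the variance

For a law $P$ on $\mathcal A$ and $v\ge0$, let
$$i(P,v)=I(T;T+\sqrt v\,Z),\quad T\sim P,\qquad c(v)=\sup_P i(P,v).$$
For $\mathcal A=[-1,1]$, $c(v)$ is the capacity of the peak-limited Gaussian channel [17]. For a law $\nu$ on $[0,\infty)$, let
$$\mathcal I(P,\nu)=\int i(P,v)\,\nu(dv),\qquad \mathcal C(\nu)=\sup_P\mathcal I(P,\nu).$$
Define
$$V(\epsilon)=\min\Big\{\int v\,\nu(dv):\ \mathcal C(\nu)\le\epsilon\Big\}, \tag{3}$$
and let $\nu_\epsilon$ be a minimizer, which exists by Lemma 1 below.

### B. The second stage: encoding and aggregation

Choose targets $V_X,V_Y>0$, suppose that $\epsilon>1/(d-1)$, and put
$$\epsilon'=\epsilon-\frac1{d-1},\qquad V_d=\min\Big\{\Big(\frac1{V_X}+\frac q{dV_Y}\Big)^{-1},\ V_Y\Big\}.$$
Each device independently draws $v\sim\nu_{\epsilon'}$. It uploads $v$ and the matrices (1), with
$$\sigma_1^2=\frac{2dV_X}{V_d}\,v,\qquad \sigma_2^2=\frac{dV_Y}{V_d}\,v. \tag{4}$$
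The server stores
$$\hat{\mathbf H}_X=\frac12\sum_i\big(\mathbf H_X^{(i)}+\mathbf H_X^{(i)T}\big),\qquad \hat{\mathbf H}_Y=\sum_i\mathbf H_Y^{(i)}.$$

**Remark 1.** Both estimates are unbiased. Compared with ACFL, each device sends one extra number, and the server needs no extra storage.

## IV. Performance Analysis and the Variance Policy

We first analyze privacy and then distortion. After that, we determine when the variance must be random. The asymptotic results use the following regime.

**Assumption 1.** The level $\epsilon>0$ is fixed, $d\to\infty$, $q/d\to\kappa\in[0,\infty)$, and $m/d\to\infty$, where $m=\min_i m_i$. The number of devices may depend on $d$ arbitrarily.

### A. Privacy performance

**Theorem 1 (Leakage of the Gram code).** *For the code (1), define*
$$v_X=\Big(\frac{2(d-1)}{\sigma_1^2}+\frac q{\sigma_2^2}\Big)^{-1},\qquad v_Y=\frac{\sigma_2^2}d .$$
*Fix all entries but one, and let that entry have law $P$. The code reveals at most $i(P,v_X)+1/(d-1)$ nats about it if it is a feature, and at most $i(P,v_Y)$ if it is a label. The worst-case leakages $\epsilon_X$ of a feature and $\epsilon_Y$ of a label satisfy*
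$$c(v_X)\le\epsilon_X\le c(v_X)+\frac1{d-1},\qquad \epsilon_Y=c(v_Y).$$

*Proof.* Let $T=X_{jl}$. Outside the diagonal of $\mathbf H_X$, the mean of the code is affine in $T$. Hence a sufficient statistic is
$$U_1=T+\sqrt w\,Z_1,\qquad U_2=T^2+\sigma_1Z_2,$$
where
$$\frac1w=\frac2{\sigma_1^2}\sum_{l'\ne l}X_{jl'}^2+\frac1{\sigma_2^2}\sum_rY_{jr}^2\le\frac1{v_X}.$$
Equality holds when the rest of the row consists of signs. By data processing, this is the worst case. There, $I(T;U_1)=i(P,v_X)$ and
$$0\le I(T;U_2\mid U_1)\le\frac{\mathbb E\operatorname{Var}(T^2\mid U_1)}{2\sigma_1^2}\le\frac{4v_X}{2\sigma_1^2}\le\frac1{d-1}.$$
We used that $t^2$ is $2$-Lipschitz on $[-1,1]$ and that $\mathbb E\operatorname{Var}(T\mid U_1)\le v_X$.

For a label in row $j$, the statistic $U_1$ alone is sufficient, with $1/w=\sum_lX_{jl}^2/\sigma_2^2\le1/v_Y$. Equality again holds for a row of signs. ∎

**Remark 2.** The proof of (2) in [1] varies feature entries only, and (2) need not cover labels. If $d>q$, $\sigma_1\to\infty$ and $\sigma_2$ is large, a label leaks about $d/(2\sigma_2^2)$, while (2) is about $q/(2\sigma_2^2)$.

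### B. Distortion performance

Two lemmas prepare the main theorem. Let $\mathcal N(V)$ be the set of laws on $[0,\infty)$ with mean at most $V$.

**Lemma 1.** *The minimum in (3) is attained, and $V(\cdot)$ is continuous on $(0,\infty)$. Moreover, suppose that for every finitely supported $P$ some $\nu\in\mathcal N(V_0)$ satisfies $\mathcal I(P,\nu)\le\epsilon$. Then $V(\epsilon)\le V_0$.*

*Proof.* Mutual information is lower semicontinuous under weak convergence of joint laws. So the supremum defining $\mathcal C(\nu)$ may be restricted to finitely supported $P$. For such $P$, the function $i(P,\cdot)$ is bounded and continuous on $[0,\infty)$. Thus $\mathcal I(P,\nu)$ is continuous and affine in $\nu$, and it is concave in $P$.

It follows that $\mathcal C$ is convex and lower semicontinuous. Each $\mathcal N(V)$ is convex and weakly compact, and $c(v)\le1/(2v)$. Hence the minimum is attained, and $V(\cdot)$ is finite and convex, so it is continuous. Finally, Fan's minimax theorem [18] applies under the properties just listed and gives
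$$\min_{\nu\in\mathcal N(V_0)}\sup_P\mathcal I(P,\nu)=\sup_P\min_{\nu\in\mathcal N(V_0)}\mathcal I(P,\nu),$$
with $P$ finitely supported. This proves the last claim. ∎

The second lemma shows that every accurate release exposes a typical entry through a Gaussian channel with a known random variance. It makes no assumption on how the error depends on the data.

**Lemma 2.** *Consider a sequence of instances with $n/k\to\infty$. Let $\mathbf S$ be an $n\times k$ matrix of independent uniform signs. Let $t_1,\dots,t_n$ be independent with law $P$, and independent of $\mathbf S$. Let $\omega_1,\dots,\omega_k\ge0$ be deterministic weights with sum $1$ and $\max_l\omega_l\to0$. Suppose that a random vector $\hat{\mathbf g}=\mathbf S^T\mathbf t+\mathbf z$ satisfies*
$$\limsup\ \mathbb E\sum_l\omega_l^2z_l^2\le V_0 .$$
*Then there are statistics $(y_j,\rho_j)$, computable from $\hat{\mathbf g}$, $\mathbf S$ and $(t_{j'})_{j'\ne j}$, with the following property. For an independent uniform index $J$, along a subsequence,*
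$$(t_J,\ y_J,\ \rho_J^2)\ \Rightarrow\ (T,\ T+\sqrt v\,Z,\ v), \tag{5}$$
*where $T\sim P$, $v$ and $Z$ are independent, and $\mathbb Ev\le V_0$.*

*Proof.* See Appendix A. ∎

Call a pair of positive numbers $(V_X,V_Y)$ *achievable* if some sequence of $\epsilon$-MI-DP protocols satisfies
$$\limsup\frac{D_X}{Nd}\le V_X,\qquad \limsup\frac{D_Y}{Nd}\le V_Y .$$

**Theorem 2 (Optimal distortion region).** *Under Assumption 1, $(V_X,V_Y)$ is achievable if and only if*
$$\Big(\frac1{V_X}+\frac\kappa{V_Y}\Big)^{-1}\ge V(\epsilon)\qquad\text{and}\qquad V_Y\ge V(\epsilon). \tag{6}$$
*The method of Section III achieves every such pair. In particular, if $q=o(d)$, both optimal distortions equal $Nd\,(V(\epsilon)+o(1))$, and they are attained simultaneously.*

*Proof.* Write $V_e=(1/V_X+\kappa/V_Y)^{-1}$.

*Achievability.* For $v>0$, (4) gives $v_X\ge v$ and $v_Y\ge v$. For $v=0$, an entry of law $P$ leaks at most $i(P,0)$. Since $v$ is independent of the data, Theorem 1 bounds the leakage by $\mathcal C(\nu_{\epsilon'})+1/(d-1)\le\epsilon$. The errors of different devices are independent and centered, so
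$$\frac{D_X}{Nd}=\Big(1+\frac1d\Big)\frac{V(\epsilon')}{V_d}V_X,\qquad \frac{D_Y}{Nd}=\frac{V(\epsilon')}{V_d}V_Y .$$
By Lemma 1, $V(\epsilon')\to V(\epsilon)$. By (6), $V_d\to\min(V_e,V_Y)\ge V(\epsilon)$. Hence the pair is achieved.

*Converse, first inequality.* Fix a finitely supported $P$, and put
$$L=\big\lfloor\min\{\sqrt d,\sqrt{m/d}\}\big\rfloor,\qquad n=\lfloor m/L\rfloor .$$
On each device, choose $L$ disjoint groups of $n$ rows. Partition the feature columns into $L$ groups of size at most $\lceil d/L\rceil$. Draw all entries independently. A feature entry has law $P$ if its row and column belong to groups with the same index. Every other feature, and every label, is a uniform sign.

Each message depends on at most one dataset, given the earlier messages. The datasets therefore remain independent given $M$. Let $\mathbf E_X^{(i)}$ and $\mathbf E_Y^{(i)}$ be the errors of the conditional means, given $M$, of the two Gram matrices of device $i$. Conditional variances add, and conditional means minimize squared error. Hence
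$$\sum_i\mathbb E\|\mathbf E_X^{(i)}\|_F^2\le d^2D_X,\qquad \sum_i\mathbb E\|\mathbf E_Y^{(i)}\|_F^2\le dqD_Y. \tag{7}$$
By averaging, there are a device and a feature $a$ for which the $a$-th rows $\mathbf e_X,\mathbf e_Y$ of these matrices satisfy
$$\frac{\mathbb E\|\mathbf e_X\|^2}{V_X^2}+\frac{\mathbb E\|\mathbf e_Y\|^2}{V_Y^2}\le(1+o(1))\frac{d^2}{V_e}. \tag{8}$$

On that device, consider the row group whose index is that of the column group of $a$. Let $\mathbf t$ contain its entries in column $a$. Let $\mathbf S$ contain its entries in the label columns and in the feature columns outside the group of $a$. Then $\mathbf S$ has $k=O(d)$ columns, so $n/k\to\infty$.

In row $a$ of $(\mathbf X^T\mathbf X,\mathbf X^T\mathbf Y)$, the corresponding $k$ entries equal $\mathbf S^T\mathbf t$ plus contributions from the other rows. Subtract those contributions from the conditional means to obtain $\hat{\mathbf g}$. Its error $\mathbf z$ is a subvector of $(\mathbf e_X,\mathbf e_Y)$.

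Take weights proportional to $1/V_X$ on feature columns and to $1/V_Y$ on label columns. Their normalizing sum is $(1+o(1))d/V_e$. By (8), Lemma 2 applies with $V_0=V_e$.

The pair $(y_j,\rho_j)$ is a function of $M$ and the entries other than $t_j$. Those entries are independent of $t_j$, so $I(t_j;y_j,\rho_j)\le\epsilon$. Since $t_J$ is independent of $J$,
$$I(t_J;y_J,\rho_J)\le I(t_J;y_J,\rho_J\mid J)\le\epsilon .$$
By (5) and lower semicontinuity, $\mathcal I(P,\nu)\le\epsilon$ for some $\nu\in\mathcal N(V_e)$. As $P$ was arbitrary, Lemma 1 gives $V_e\ge V(\epsilon)$.

*Converse, second inequality.* Now let all features be uniform signs and all labels have law $P$, independently. By (7), some column of some $\mathbf E_Y^{(i)}$ has expected squared norm at most $(1+o(1))d^2V_Y$. Apply Lemma 2 with $\mathbf S=\mathbf X^{(i)}$, with $\mathbf t$ that label column, and with $\omega_l=1/d$. The same argument gives $V_Y\ge V(\epsilon)$. ∎

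The next result gives a converse at finite size. It also shows that the condition $m/d\to\infty$ cannot be removed from Theorem 2.

**Proposition 1.**

*(a) Let $\mathcal A=[-1,1]$. Let $n$ be the least power of two with $n\ge d$, and suppose that $L=\lfloor m/n\rfloor\ge2$. Every $\epsilon$-MI-DP protocol satisfies*
$$D_X\ge N\,\frac{(d-\lceil d/L\rceil)^2}{d}\cdot\frac{2}{\pi e}\,e^{-2\epsilon}.$$

*(b) Let $N=1$, $q=o(d)$, and $m\le\alpha d$ for a fixed $\alpha$. If $V(\epsilon)>0$, there are $\epsilon$-MI-DP protocols with $\limsup D_X/d<V(\epsilon)$.*

*Proof.* See Appendix B. ∎

### C. The variance policy

A fixed variance that meets the level $\epsilon$ must be at least $c^{-1}(\epsilon)$. By Theorem 2, the symmetrized and recalibrated ACFL code is therefore optimal exactly when $V(\epsilon)=c^{-1}(\epsilon)$.

We use two standard facts. First, for $\mathcal A=[-1,1]$ and $v>0$, the capacity-achieving input $P_v$ is unique [17]. An input with output density $p$ is optimal if and only if $\mathrm{KL}(\mathcal N(t,v)\|p)$ attains its maximum over $t\in[-1,1]$ at every point of the input's support.

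Second, write $\Phi_w=\operatorname{Var}(T\mid T+\sqrt w\,Z)$, and let primes denote derivatives in the variance. Then [19]
$$i'(P,w)=-\frac{\mathbb E\Phi_w}{2w^2}\ge-\frac1{2w},\qquad i''(P,w)=\frac{\mathbb E\Phi_w}{w^3}-\frac{\mathbb E\Phi_w^2}{2w^4}. \tag{9}$$

**Lemma 3.** *Let $\mathcal A=[-1,1]$ and $\epsilon=c(v)$. Then $V(\epsilon)=v$ if and only if*
$$i(P_v,w)\ge i(P_v,v)+(w-v)\,i'(P_v,v)\qquad\text{for all }w>0. \tag{10}$$

*Proof.* If (10) holds, it extends to $w=0$ by monotonicity. Since $i'(P_v,v)<0$, every $\nu$ with mean less than $v$ then has $\mathcal I(P_v,\nu)>\epsilon$.

Suppose that (10) fails at $w$. Let $\nu^p$ put mass $p$ at $w$ and mass $1-p$ at $(v-pw)/(1-p)$, so that its mean is $v$. For bounded inputs, $i$ and $i'$ are jointly continuous in the input law and the positive variance. Hence, uniformly in $P$,
$$\mathcal I(P,\nu^p)=i(P,v)+p\big[i(P,w)-i(P,v)-(w-v)i'(P,v)\big]+o(p).$$
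As $p\to0$, the maximizers over $P$ converge to $P_v$, by compactness and uniqueness. At these maximizers the bracket tends to a negative number. Thus $\mathcal C(\nu^p)<\epsilon$ for small $p$. By (9), we can shrink both variances slightly and still meet the level $\epsilon$. So $V(\epsilon)<v$. ∎

Let $b(v)$ denote $i(P,v)$ for the uniform law on $\{-1,1\}$. Its minimum mean squared error at signal-to-noise ratio $\gamma=1/v$ is
$$\mu(\gamma)=e^{-\gamma/2}\,\mathbb E\operatorname{sech}(\sqrt\gamma Z).$$
Let $\gamma_b$ be the largest number such that $P_{1/\gamma}$ is this binary law for all $\gamma\le\gamma_b$, and put $\epsilon_b=b(1/\gamma_b)$.

**Theorem 3 (When a fixed variance is optimal).** *The equation*
$$b(1/\gamma)+\tfrac12\gamma\,\mu(\gamma)=\ln2 \tag{11}$$
*has a unique positive root $\gamma_*$, and $\gamma_*<2\le\gamma_b$. Put $\epsilon_*=b(1/\gamma_*)$, so that $\epsilon_*<\epsilon_b$. For $\mathcal A=[-1,1]$:*

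*(a) If $0<\epsilon\le\epsilon_*$, then $V(\epsilon)=c^{-1}(\epsilon)=b^{-1}(\epsilon)$.*

*(b) If $\epsilon_*<\epsilon\le\epsilon_b$, then $V(\epsilon)<c^{-1}(\epsilon)$.*

*(c) There is a finite $\epsilon_\infty$ such that $V(\epsilon)=c^{-1}(\epsilon)$ for all $\epsilon\ge\epsilon_\infty$.*

*For $\mathcal A=\{-1,1\}$:*

*(d) We have $V(\epsilon)=b^{-1}(\epsilon)$ for $\epsilon\le\epsilon_*$, and*
$$V(\epsilon)=\frac{\ln2-\epsilon}{\gamma_*(\ln2-\epsilon_*)}\qquad\text{for }\epsilon_*\le\epsilon\le\ln2 .$$
*In the latter range, the optimum is attained by mixing the variances $0$ and $1/\gamma_*$. A fixed variance is worse by an unbounded factor as $\epsilon\uparrow\ln2$.*

*Proof.* See Appendices C and D. ∎

**Remark 3.** Numerically, $\gamma_*\approx1.65$ and $\epsilon_*\approx0.454$. The known value $\sqrt{\gamma_b}\approx1.67$ [20] gives $\epsilon_b\approx0.571$. The proofs do not use these values.

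The three regimes have a simple explanation. When the most revealing input is binary, an occasional low-noise release costs at most $\ln2$ nats. Beyond $\epsilon_*$, the saved variance is worth that cost. For large $\epsilon$, the most revealing input is finely spread, so a low-noise release becomes too expensive.

## V. Comparisons

The comparisons below are evaluations of formulas; no training was simulated. We take $\mathcal A=[-1,1]$.

### A. Comparison with ACFL

The uniform input and McKellips' bound [21] give
$$\tfrac12\ln\frac2{\pi ev}\le c(v)\le\ln\Big(1+\sqrt{\frac2{\pi ev}}\Big).$$
The lower bound is convex in $v$ and uses one input for all $v$. Hence
$$\frac2{\pi e}\,e^{-2\epsilon}\le V(\epsilon)\le\frac2{\pi e}\,(e^\epsilon-1)^{-2}.$$

Let $q=o(d)$ and $\sigma_1=\sigma_2$. Calibrating by (2) then gives $D_X/(Nd)\to1/\epsilon$. The table compares this value with the optimum.

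| $\epsilon$ (nats) | ACFL calibrated by (2) | Optimum $V(\epsilon)$ |
|---|---|---|
| $0.337$ | $2.97$ | $1.00$ |
| $0.454$ | $2.20$ | $0.61$ |
| $3$ | $0.333$ | between $5.8\times10^{-4}$ and $6.5\times10^{-4}$ |
| $5$ | $0.200$ | between $1.06\times10^{-5}$ and $1.08\times10^{-5}$ |

In these rows, symmetrization accounts for a factor of two, and the remaining gain comes from Theorem 1.

Theorem 1 is also informative in small dimensions. One experiment in [1] has $d=q=10$ and $\sigma_1=\sigma_2=0.2$. Formula (2) certifies about $47$ nats, while the true level lies between $2.54$ and $2.74$ nats.

### B. Comparison with random projections

Up to scaling, a noisy Gaussian projection with $r$ rows consists of $r$ independent samples from $\mathcal N(0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=\mathbf X^T\mathbf X+\sigma^2\mathbf I$. The usual unbiased decoder subtracts $\sigma^2\mathbf I$ from their empirical second moment. Its expected squared Frobenius error is
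$$\frac{(\operatorname{tr}\boldsymbol\Sigma)^2+\operatorname{tr}\boldsymbol\Sigma^2}{r}.$$
For sign data, this gives $D_X\ge Nm^2/r$ at every noise level.

At the upload size of the Gram code, $r=d$, this decoder therefore loses a factor of order at least $(m/d)^2$ under Assumption 1. To come within a constant factor of the optimum it needs $r=\Omega(m^2/d)$ rows, which exceeds $m$. This supports the preference for Gram matrices expressed in [1].

## VI. Conclusions

We determined how accurately a global coded dataset can be built under entrywise MI-DP. With many samples per dimension, bias, nonlinear encoding and public interaction give no asymptotic advantage over noisy Gram matrices. The only remaining freedom is the law of the noise variance. A fixed variance is optimal at small and at large $\epsilon$, but not at every level between them.

Some questions remain open. For real-valued data, Lemma 3 characterizes the levels at which randomization helps, but we have not resolved this criterion between $\epsilon_b$ and $\epsilon_\infty$, and our $\epsilon_\infty$ is not explicit. We have not determined the exact distortion when $m/d$ is bounded. Finally, as in [1], the privacy guarantee covers the coded datasets and not the gradients sent during training.

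## Appendix A: Proof of Lemma 2

Put $\bar\omega=\max_l\omega_l$ and $B=\bar\omega^{1/4}$. Let $\phi$ clip each coordinate to $[-B,B]$, and let $\circ$ denote the coordinatewise product. Write $\mathbf s_j$ for row $j$ of $\mathbf S$. An observer who knows everything except $t_j$ can compute
$$\mathbf r_j=\hat{\mathbf g}-\sum_{j'\ne j}t_{j'}\mathbf s_{j'}=\mathbf z+t_j\mathbf s_j .$$
Define
$$y_j=\langle\mathbf s_j,\phi(\boldsymbol\omega\circ\mathbf r_j)\rangle,\qquad \rho_j=\|\phi(\boldsymbol\omega\circ\mathbf r_j)\|.$$

*Step 1: all rows see almost the same error vector.* Let $\mathbf u=\phi(\boldsymbol\omega\circ\mathbf z)$ and $\rho=\|\mathbf u\|$. Then $\|\mathbf u\|_\infty\le B$ and $\mathbb E\rho^2\le V_0+o(1)$. Since clipping is a contraction,
$$|\rho_j-\rho|\le\|\boldsymbol\omega\|\le\sqrt{\bar\omega}. \tag{12}$$
Coordinate $l$ contributes a number between $0$ and $\omega_lt_j$ to $y_j-\langle\mathbf s_j,\mathbf u\rangle$. The contribution equals $\omega_lt_j$ whenever $|\omega_lz_l|\le B-\bar\omega$. Therefore
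$$|y_j-t_j-\langle\mathbf s_j,\mathbf u\rangle|\le\frac{\bar\omega}{(B-\bar\omega)^2}\sum_l\omega_l^2z_l^2. \tag{13}$$
The expectation of the right side is $O(\sqrt{\bar\omega})$.

*Step 2: uniform convergence.* Let $F(t,y,\beta)$ be bounded and Lipschitz, and fix $K>0$. Let $\mathbf s$ be a fresh sign vector independent of $T\sim P$. We claim that
$$\mathbb E\sup_{\|\mathbf a\|\le K,\ 0\le\beta\le K}\Big|\frac1n\sum_jF(t_j,t_j+\langle\mathbf s_j,\mathbf a\rangle,\beta)-\mathbb EF(T,T+\langle\mathbf s,\mathbf a\rangle,\beta)\Big|\to0. \tag{14}$$
For fixed $\beta$, apply symmetrization and the contraction inequality [22]. With independent uniform signs $\eta_j$, they bound the expected supremum by a constant, depending on $F$, times
$$\frac1{\sqrt n}+\frac Kn\,\mathbb E\Big\|\sum_j\eta_j\mathbf s_j\Big\|\le\frac1{\sqrt n}+K\sqrt{\frac kn}.$$
This tends to zero. A finite grid in $\beta$ proves (14). Because (14) is uniform, it applies at $(\mathbf a,\beta)=(\mathbf u,\rho)$ whenever $\rho\le K$, however $\mathbf u$ depends on the data.

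*Step 3: normal approximation.* For deterministic $\mathbf a\ne0$, the mean central limit theorem [23] bounds the Wasserstein-1 distance between $\langle\mathbf s,\mathbf a\rangle$ and $\|\mathbf a\|Z$ by
$$\frac{\sum_l|a_l|^3}{\|\mathbf a\|^2}\le\|\mathbf a\|_\infty .$$
Combine this bound with (12)–(14) and $B\to0$. Since $\Pr(\rho>K)\le(V_0+o(1))/K^2$, letting $K\to\infty$ gives
$$\mathbb EF(t_J,y_J,\rho_J)-\mathbb EF(T,T+\rho Z,\rho)\to0,$$
where $T$, $Z$ and $\rho$ are independent.

The laws of $\rho^2$ are tight. Along a subsequence they converge to the law of some $v$, and $\mathbb Ev\le V_0$ by Fatou's lemma. This proves (5). ∎

## Appendix B: Proof of Proposition 1

*(a)* Form row and column groups as in the proof of Theorem 2, with the present $n$ and $L$. Put $k=d-\lceil d/L\rceil$. Let the entries of the matching blocks be independent and uniform on $[-1,1]$. In each row group, fill $k$ of the other feature columns with distinct columns of an $n\times n$ Hadamard matrix. Set all remaining entries to $1$.

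Fix a device and a feature $a$. Define $\mathbf t$, $\mathbf S$ and $\mathbf z$ as before, using these $k$ columns. From $M$ and the other entries one can compute $t_j+\langle\mathbf s_j,\mathbf z\rangle/k$. The Gaussian maximum entropy bound gives
$$\epsilon\ge\ln2-\tfrac12\ln\big(2\pi e\,\mathbb E\langle\mathbf s_j,\mathbf z\rangle^2/k^2\big).$$
Since $\mathbf S^T\mathbf S=n\mathbf I$,
$$\mathbb E\|\mathbf z\|^2=\frac1n\sum_j\mathbb E\langle\mathbf s_j,\mathbf z\rangle^2\ge k^2\frac2{\pi e}e^{-2\epsilon}.$$
Sum over features and devices, and apply (7).

*(b)* Use the proposed code with $V_X=V_Y=V(\epsilon)$, and condition on $v>0$. The symmetrized upload is $\mathbf H=\mathbf X^T\mathbf X+\mathbf G$. In an orthonormal basis of symmetric matrices, $\mathbf G$ has independent Gaussian coordinates of variance $\sigma_1^2=(2+o(1))dv$.

Let $\Lambda=3\alpha+3\sqrt v$, and let $f(\mathbf H)$ clip the eigenvalues of $\mathbf H$ to $[-\Lambda d,\Lambda d]$. This map is Lipschitz. Almost everywhere, its divergence is
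$$\sum_if'(\lambda_i)+\sum_{i<j}\frac{f(\lambda_i)-f(\lambda_j)}{\lambda_i-\lambda_j},$$
and every term is nonnegative.

The trace of $\mathbf X^T\mathbf X$ is at most $\alpha d^2$, so at least half of its eigenvalues lie in $[0,2\alpha d]$. Also, $\|\mathbf G\|_{\rm op}\le3\sqrt v\,d$ with probability $1-o(1)$. On this event, at least half of the eigenvalues of $\mathbf H$ are unclipped, and the divergence is at least $d^2/8$. For $\theta\ge0$, Gaussian integration by parts now gives
$$d^{-3}\,\mathbb E\|\mathbf H-\theta f(\mathbf H)-\mathbf X^T\mathbf X\|_F^2\le(1+o(1))v-(1-o(1))\frac{\theta v}2+\theta^2\Lambda^2 .$$
The $o(1)$ terms are uniform in $v$ and $\mathbf X$.

The choice $\theta=v/(4\Lambda^2)$ saves $(1-o(1))v^2/(16\Lambda^2)$. The function $v/\Lambda^2$ is increasing in $v$, and $\mathbb E[v\,\mathbf 1\{v\ge V(\epsilon)/2\}]\ge V(\epsilon)/2$. Hence the expected saving is bounded away from zero. Post-processing preserves MI-DP. ∎

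## Appendix C: Proof of Theorem 3, Except Part (c)

*Step 1: the shape of $b$.* By (9), $b'(1/\gamma)=-\gamma^2\mu(\gamma)/2$. Moreover,
$$\gamma^2\mu(\gamma)=\frac{\gamma^{3/2}e^{-\gamma/2}}{\sqrt{2\pi}}\int e^{-y^2/(2\gamma)}\operatorname{sech}y\,dy .$$
Differentiation gives
$$2\gamma\frac d{d\gamma}\ln\big(\gamma^2\mu(\gamma)\big)=3-\gamma+R(\gamma),\qquad R(\gamma)=\frac{\mathbb E[Z^2\operatorname{sech}(\sqrt\gamma Z)]}{\mathbb E\operatorname{sech}(\sqrt\gamma Z)}.$$
Under the law tilted by $\operatorname{sech}(\sqrt\gamma Z)$,
$$R'(\gamma)=-\frac1{2\sqrt\gamma}\operatorname{Cov}\big(Z^2,\ |Z|\tanh(\sqrt\gamma|Z|)\big)\le0,$$
because both arguments increase with $|Z|$. Hence $\gamma^2\mu(\gamma)$ increases up to some $\gamma_1$ and decreases afterward. So $b$ is concave on $[0,1/\gamma_1]$ and convex on $[1/\gamma_1,\infty)$. Also $b(0)=\ln2$ and $b'(0+)=0$.

Let $\tau(\gamma)$ be the left side of (11). It is the value at $0$ of the tangent to $b$ at $1/\gamma$, and
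$$\tau'(\gamma)=\frac{(\gamma^2\mu)'(\gamma)}{2\gamma},\qquad \tau(0+)=0,\qquad \tau(\infty)=\ln2 .$$
Thus (11) has a unique root $\gamma_*$. It satisfies $\gamma_*<\gamma_1$, and $\tau(\gamma)>\ln2$ for every $\gamma>\gamma_*$.

If $\gamma\le\gamma_*$, the tangent lies below $b$ on the convex part. It also lies below $b$ at both ends of the concave part, and hence throughout that part. If $\gamma>\gamma_*$, the tangent lies above $b$ near $0$. Therefore
$$\text{the tangent at }1/\gamma\text{ lies below }b\text{ everywhere}\iff\gamma\le\gamma_*. \tag{15}$$

*Step 2: $\gamma_*<2$.* Let $T$ be a uniform sign and $U=\sqrt\gamma\,T+Z$. With $\varphi$ the standard normal density, $U$ has density
$$p(u)=\varphi(u)e^{-\gamma/2}\cosh(\sqrt\gamma u).$$
The posterior probability $x$ of $T=1$ satisfies $4x(1-x)=\operatorname{sech}^2(\sqrt\gamma U)$. Topsøe's inequality [24] bounds the binary entropy of $x$ by $(\ln2)\,(4x(1-x))^{1/\ln4}$.

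Take $\gamma=2$. Put $\beta=1/\ln2-1\in(0,1)$ and $s=\mathbb E\operatorname{sech}(\sqrt2Z)$. By Jensen's inequality,
$$\ln2-b(1/2)=H(T\mid U)\le e^{-1}s^\beta\ln2,\qquad \mu(2)=e^{-1}s .$$
Since $\operatorname{sech}y\ge e^{-y^2/2}$, we have $s\ge3^{-1/2}$. This gives $s^{1-\beta}>0.73>\ln2$. Hence $\tau(2)>\ln2$, and $\gamma_*<2$.

*Step 3: $\gamma_b\ge2$.* With $p$ as above, define
$$\Delta(t)=\mathrm{KL}\big(\mathcal N(\sqrt\gamma t,1)\,\|\,p\big)=\frac\gamma2(1+t^2)-\mathbb E\ln\cosh(\gamma t+\sqrt\gamma Z).$$
The convolution of two even unimodal functions is largest at zero. Writing $\xi=\sqrt\gamma Z$ and integrating by parts,
$$\frac{\Delta''(t)}\gamma=1-\gamma\,\mathbb E\operatorname{sech}^2(\gamma t+\xi)\ge1-\gamma\,\mathbb E\operatorname{sech}^2\xi=1-\mathbb E[\xi\tanh\xi].$$
The last expectation increases with $\gamma$. At $\gamma=2$, the inequality $e^{-y^2/4}\ge1-y^2/4$ gives
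$$\mathbb E[\xi\tanh\xi]=\frac1{\sqrt\pi}\Big(2-\int_0^\infty\frac{2y\,e^{-y^2/4}}{e^{2y}+1}\,dy\Big)\le\frac1{\sqrt\pi}\Big(2-\frac{\pi^2}{24}+\frac{7\pi^4}{3840}\Big)<0.997 .$$
So, for $\gamma\le2$, the even function $\Delta$ is convex and attains its maximum over $[-1,1]$ at $\pm1$. The binary input is therefore optimal.

*Step 4: conclusion.* For $\gamma\le\gamma_b$, we have $i(P_{1/\gamma},\cdot)=b$. Parts (a) and (b) follow from Lemma 3 and (15).

For the binary alphabet, the uniform input is optimal at every variance, so $\mathcal C(\nu)=\int b\,d\nu$. By (15), the lower convex envelope of $b$ consists of the chord from $(0,\ln2)$ to $(1/\gamma_*,\epsilon_*)$, followed by $b$ itself. Inverting it gives the formula in (d). Finally, $b'(0+)=0$ implies that $b^{-1}(\epsilon)/(\ln2-\epsilon)\to\infty$ as $\epsilon\uparrow\ln2$. ∎

## Appendix D: Proof of Theorem 3(c)

Rescale the channel so that the operating variance is $1$ and the input lies in $[-A,A]$, where $A=v^{-1/2}\to\infty$. Let $T\sim P$ be the optimal input. Write $U_w=T+\sqrt wZ$, let $p_w$ be its density, and put $I(w)=I(T;U_w)$. Below, $C$ denotes absolute constants. We will show that $p_w$ is nearly flat even for some $w<1$.

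*Step 1: the input has no heavy intervals.* Comparison with the uniform input gives $h(U_1)\ge\ln(2A)$. For $t$ in the support of $P$, the optimality condition reads
$$-\mathbb E\ln p_1(t+Z)=h(U_1).$$
Since $p_1(t+Z)\ge P([t-1,t+1])\,\varphi(|Z|+1)$, we obtain $P([t-1,t+1])\le C/A$. Thus every unit interval has mass at most $C/A$. Consequently, $p_w\le C/A$ for $w\in[1/10,2]$.

*Step 2: flatness at variance $1$.* Let $\delta(y)$ be the distance from $y$ to $[-A,A]$, and define the density
$$r(y)=\frac{e^{-\delta(y)^2/2}}{2A+\sqrt{2\pi}}.$$
By Step 1,
$$\mathbb E\,\delta(U_1)^2\le\frac CA\sum_{j\ge0}\mathbb E(|Z|-j)_+^2=O(1/A).$$
Therefore
$$\mathrm{KL}(p_1\|r)=-h(U_1)+\ln(2A+\sqrt{2\pi})+\tfrac12\mathbb E\,\delta(U_1)^2=O(1/A).$$

Let $u_w$ be the output density for a uniform input, and put $f_w=2A(p_w-u_w)$. Pinsker's inequality and $\|r-u_1\|_1=O(1/A)$ give $\|f_1\|_1=O(\sqrt A)$. For $w\in[1/10,2]$, we also have $\|f_w\|_\infty\le C$ and $\|f_w\|_1\le4A$. Hence
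$$\|f_1\|_2^2=O(\sqrt A),\qquad \|f_{1/10}\|_2^2=O(A). \tag{16}$$

*Step 3: flatness at smaller variances.* For every $\eta>0$ there is a constant $C_\eta$ such that, for all real $\xi$,
$$(1+\xi^2+\xi^4)e^{-\xi^2/3}\le C_\eta e^{-\xi^2}+\eta\,e^{-\xi^2/10}.$$
The functions $f_w$ are Gaussian smoothings of one signed measure. By Plancherel's identity and (16), uniformly for $w\in[1/3,2]$,
$$\int\big(f_w^2+(\partial_yf_w)^2+(\partial_y^2f_w)^2\big)\,dy\le C_\eta O(\sqrt A)+\eta\,O(A).$$
Since $\eta$ is arbitrary, this integral is $o(A)$.

The density of $U_w$ is at most $C/A$. So $f_w$ and its first two derivatives, evaluated at $U_w$, tend to zero in probability. By Step 1, $|U_w|\le A-\sqrt A$ with probability $1-o(1)$. On that interval, $2Au_w$ and its first two derivatives tend uniformly to $1$, $0$ and $0$. It follows that $(\partial_y^2\ln p_w)(U_w)\to0$ in probability.

Differentiating the Gaussian mixture gives
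$$\Phi_w=w+w^2(\partial_y^2\ln p_w)(U_w).$$
Also, $0\le\Phi_w\le w\,\mathbb E[Z^2\mid U_w]$, so $\Phi_w$ has a bounded third moment. Thus $\mathbb E\Phi_w\to w$ and $\mathbb E\Phi_w^2\to w^2$. By (9),
$$I'(w)\to-\frac1{2w},\qquad I''(w)\to\frac1{2w^2},\qquad\text{uniformly on }[1/3,2]. \tag{17}$$

*Step 4: the tangent condition.* Let $A$ be large. We verify that $I(w)\ge I(1)+(w-1)I'(1)$ on three ranges.

- On $[1/3,2]$, the function $I$ is convex by (17).
- For $w\ge2$, (9) and (17) give $I'(w)\ge-1/4>I'(1)$. So the inequality persists beyond $w=2$.
- For $w\le1/3$, monotonicity and (17) give
$$I(w)\ge I(1/3)=I(1)+\tfrac12\ln3-o(1)>I(1)+\tfrac12\ge I(1)+(w-1)I'(1).$$

Hence (10) holds for all sufficiently small $v$, and Lemma 3 completes the proof. ∎

## References

[1] C. Li, M. Xiao and M. Skoglund, "Adaptive coded federated learning: Privacy preservation and straggler mitigation," arXiv:2403.14905.

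[2] S. Dhakal, S. Prakash, Y. Yona, S. Talwar and N. Himayat, "Coded federated learning," arXiv:2002.09574.

[3] S. Prakash et al., "Coded computing for low-latency federated learning over wireless edge networks," arXiv:2011.06223.

[4] P. Cuff and L. Yu, "Differential privacy as a mutual information constraint," *ACM CCS*, 2016.

[5] Y. Sun, J. Shao, Y. Mao, S. Li and J. Zhang, "Stochastic coded federated learning: Theoretical analysis and incentive mechanism design," arXiv:2211.04132.

[6] M. Showkatbakhsh, C. Karakus and S. Diggavi, "Privacy-utility trade-off of linear regression under random projections and additive noise," *IEEE ISIT*, 2018.

[7] C. Dwork, K. Talwar, A. Thakurta and L. Zhang, "Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis," *STOC*, 2014.

[8] I. Dinur and K. Nissim, "Revealing information while preserving privacy," *PODS*, 2003.

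[9] S. P. Kasiviswanathan, M. Rudelson and A. Smith, "The power of linear reconstruction attacks," arXiv:1210.2381.

[10] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

[11] B. Ghazi, R. Kumar, P. Manurangsi and T. Steinke, "Algorithms with more granular differential privacy guarantees," *ITCS*, 2023.

[12] J. Dong, W. J. Su and L. Zhang, "A central limit theorem for differentially private query answering," *NeurIPS*, 2021.

[13] Y. Wei, A. Bienstock and A. Polychroniadou, "Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy," preprint, 2026.

[14] P. J. Bickel, G. Kur and B. Nadler, "Projection pursuit in high dimensions," *PNAS*, 2018.

[15] R. J. McEliece and W. E. Stark, "An information theoretic study of communication in the presence of jamming," *IEEE ICC*, 1981.

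[16] H. Wang, L. Barletta and A. Dytso, "An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel," preprint, 2025.

[17] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Information and Control*, 1971.

[18] K. Fan, "Minimax theorems," *PNAS*, 1953.

[19] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

[20] N. Sharma and S. Shamai, "Transition points in the capacity-achieving distribution for the peak-power limited AWGN and free-space optical intensity channels," *Probl. Inf. Transm.*, 2010.

[21] A. L. McKellips, "Simple tight bounds on capacity for the peak-limited discrete-time channel," *IEEE ISIT*, 2004.

[22] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[23] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, 2010.

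[24] F. Topsøe, "Bounds for entropy and divergence for distributions over a two-element set," *J. Inequal. Pure Appl. Math.*, 2001.
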